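# The Limits of Convex Moments in Sharing the Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how low the worst-case value-at-risk of a coalition can be made by a good choice of convex moment ambiguity set. The agents' centered costs are independent and identically distributed with finite variance, and the risk level is a fixed $\varepsilon<1/2$. The ambiguity set must contain the true distribution. It may use arbitrary convex moment constraints, scalar or semidefinite, that hold strictly at the mean. We prove two lower bounds. *(i)* With $m$ constraints of order $d$, almost every coalition of half of the $n$ agents pays $\Omega(\sqrt n+n/\sqrt{d+\log m})$ above its mean, and this is tight for $m\ge n^2$. *(ii)* Among sets of subexponential total order, we determine the optimal leading constant for almost all coalitions of each size proportional to $n$. It is attained by the covariance matrix together with one stop-loss constraint on the total cost. The second bound rests on a structural theorem: a normalized matrix convex function of subexponential order is nearly quadratic in the direction of almost every such coalition.

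*Key words:* Risk sharing; value-at-risk; convex moments; semidefinite constraints; lower bounds.

---

## 1. Introduction

Consider agents $N=\{1,\dots,n\}$ with random costs $\tilde x=(\tilde x_i)_{i\in N}$ who have agreed on an ambiguity set $\mathcal F$ of joint distributions. In the risk sharing game of Chen and Xie (2021), a coalition $S\subseteq N$ with indicator vector $e_S$ is charged its worst-case value-at-risk (VaR),
$$C(S)=\inf\Big\{v\ \Big|\ \sup_{\mathbb P\in\mathcal F}\mathbb P[e_S^\top\tilde x>v]\le\varepsilon\Big\}.$$
Suppose that $\mathcal F$ prescribes the mean, a convex support and bounds on finitely many convex moments. Chen and Xie show that $C(S)$ then equals the worst-case conditional value-at-risk (CVaR), and that one convex program yields a core allocation. They also show that marginal moments make the game additive, so that nobody gains from cooperation.

Their framework leaves the moment functions free. One may therefore hope that well-chosen joint moments recover the true gain from pooling while keeping these guarantees. This paper determines how far that hope can be realized when the centered costs are independent and identically distributed, and $\varepsilon<1/2$. The designer of $\mathcal F$ may know the true distribution and may use matrix-valued moments. We only require that $\mathcal F$ contain the true distribution and that its moment constraints hold strictly at the mean.

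With unit variances, the true VaR of a coalition exceeds its mean by $O(\sqrt n)$. Our first result implies that, under any polynomial number of scalar convex moments, almost every coalition of size $\lfloor n/2\rfloor$ pays $\Omega(n/\sqrt{\log n})$ above its mean. For these coalitions, joint moments improve on the additive mean-variance charge by a factor of only $O(\sqrt{\log n})$.

One semidefinite constraint on the covariance matrix restores the order $\sqrt n$, but with Cantelli's large constant $\sqrt{(1-\varepsilon)/\varepsilon}$. Our main result says that little more can be gained. Add to the covariance constraint a single stop-loss constraint on the total cost. For coalitions of a given size proportional to $n$, no set of total order $e^{o(n)}$ has a better leading constant, except on an exponentially small fraction of them.

### 1.1. Relevant Literature

Besides Chen and Xie (2021), subadditivity of the worst-case VaR under convex moments was proved by Ghosal and Wiesemann (2020). The mean-covariance formula goes back to El Ghaoui et al. (2003). Semidefinite and conic dispersion constraints appear in Delage and Ye (2010), Wiesemann et al. (2014) and Hanasusanto et al. (2017). These works evaluate a given ambiguity set, whereas we optimize over all sets of a given size.

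Closest to our question, Chen et al. (2019) describe covariance, fourth-moment and entropic information by infinitely many expectation constraints, partly to capture independence. They approximate such sets greedily by finitely constrained ones. Our bounds limit every approximation by convex scalar or semidefinite moments, however it is chosen. Cristi et al. (2026) show that even all power moments can leave a quantile undetermined. They fix the moment functions and construct hard distributions, while we fix a benign distribution and allow the moment functions to be tailored to it. We know of no earlier lower bound of the latter kind for matrix-valued convex moments.

Several ideas come from elsewhere. The scalar case of Theorem 1 follows the concentration argument behind lower bounds for approximating a ball by a polytope (see, *e.g.*, Carl and Pajor 1988 for sharp bounds of that type). Theorem 4 resembles the result of Helton and McCullough (2004) that convex noncommutative polynomials are at most quadratic. Our variables commute, however, and the rigidity comes from the limited order. The principle that small semidefinite descriptions see only low degrees is due to Lee et al. (2015). General matrix chaos inequalities (Haagerup and Pisier 1993, Bandeira et al. 2024) carry a factor $(\log D)^{3/2}$ for a cubic chaos of $D\times D$ matrices. Lemma 3 uses positivity to obtain a bound with $(\log D)^{1/2}$, which makes our size bound exponential.

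We first describe the model, and we then treat constraints of small order and of subexponential size in turn. Section 5 states the structural theorem. The proofs are collected in Section 7.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb S^d$ for the real symmetric matrices of order $d$. The risk level $\varepsilon\in(0,1/2)$ is fixed throughout.

### 2.1. Costs and Ambiguity Sets

Under the true distribution $\mathbb P_0$, the costs are $\tilde x_i=\mu_i+\sigma\tilde\xi_i$. Here $\sigma>0$, and the $\tilde\xi_i$ are independent with a common law of mean zero and variance one that does not depend on $n$. We put $\beta=\mathbb E[\tilde\xi_1^+]>0$.

A Borel function $G$ from a convex set to $\mathbb S^d$ is *matrix convex* if $v^\top G(\cdot)v$ is convex for every $v\in\mathbb R^d$.

**Definition 1 (Valid Ambiguity Set).** An *$(m,d)$-set* is an ambiguity set
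$$\mathcal F=\big\{\mathbb P\ \big|\ \mathbb P[\tilde x\in\mathcal X]=1,\ \ \mathbb E_{\mathbb P}[\tilde x]=\mu,\ \ \mathbb E_{\mathbb P}[G_j(\tilde x)]\preceq B_j\ \ \forall j\big\},\tag{1}$$
where $\mathcal X\ni\mu$ is closed and convex, there are at most $m$ indices $j$, and each $G_j$ is matrix convex on $\mathcal X$, has order at most $d$, and satisfies $G_j(\mu)\prec B_j$. Its *size* is the sum of the orders of the $G_j$. It is *valid* if $\mathbb P_0\in\mathcal F$.

The sets of Chen and Xie (2021) have $d=1$. The support $\mathcal X$ does not count toward the size. We measure the charge to a coalition by its *loading*
$$L(S)=\big(C(S)-e_S^\top\mu\big)/\sigma .$$

### 2.2. Worst-Case VaR and the Core

The convex moment results of Chen and Xie (2021) carry over routinely to (1). Let
$$\mathcal K=\big\{x\in\mathcal X\ \big|\ \exists y\in\mathcal X:\ \varepsilon x+(1-\varepsilon)y=\mu,\ \ \varepsilon G_j(x)+(1-\varepsilon)G_j(y)\preceq B_j\ \ \forall j\big\}.$$

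**Proposition 1.** *For a valid set and any $S\subseteq N$, both $C(S)$ and the worst-case CVaR of $e_S^\top\tilde x$ equal $\sup_{x\in\mathcal K}e_S^\top x$. Any maximizer for $S=N$ belongs to the core.*

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define
$$z_\varepsilon=\Phi^{-1}(1-\varepsilon),\qquad \gamma=\phi(z_\varepsilon)/\varepsilon,\qquad \kappa=\sqrt{(1-\varepsilon)/\varepsilon}.$$
These are the normal VaR, the normal CVaR and Cantelli's constant, and $0<z_\varepsilon<\gamma<\kappa$.

## 3. Constraints of Small Order

In this section we find the order of magnitude of the best possible loading.

**Theorem 1.** *Given a valid $(m,d)$-set, every coalition satisfies $L(S)\ge\beta\sqrt{|S|}/400$. Moreover, for $1\le s\le n/2$, all but a fraction $2e^{-s/16}$ of the coalitions of size $s$ satisfy*
$$L(S)\ \ge\ \frac{\beta\,s}{3400\sqrt{d+\ln 2m}}.$$

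Variance constraints within groups of agents give a matching construction.

**Proposition 2.** *Let $m\ge n$ and $k=\min\{n,\max\{d,\lfloor\log_2(1+m/n)\rfloor\}\}$. Some valid $(m,d)$-set satisfies $L(S)\le\kappa\sqrt{|S|\lceil n/k\rceil}$ for all $S\subseteq N$.*

Consequently, for $m\ge n^2$ and large $n$, the best loading that a valid $(m,d)$-set can offer to half of the coalitions of size $\lfloor n/2\rfloor$ is
$$\Theta\Big(\sqrt n+\frac{n}{\sqrt{d+\log m}}\Big),$$
with constants depending only on $\varepsilon$ and $\beta$. In particular, scalar convex moments can match the covariance constraint within a constant factor only if there are $e^{\Omega(n)}$ of them.

## 4. Constraints of Subexponential Size

Once $d\ge n$, the order $\sqrt n$ is attained and only the constant remains at stake. For $p\in[0,1]$, define
$$\Lambda(p)=\max\big\{\sqrt p\,\alpha+\sqrt{1-p}\;t\ \big|\ \alpha^2+t^2\le\kappa^2,\ \alpha\le\gamma\big\}.\tag{2}$$
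Explicitly,
$$\Lambda(p)=\begin{cases}\kappa&\text{if }p\le\gamma^2/\kappa^2,\\ \gamma\sqrt p+\sqrt{(\kappa^2-\gamma^2)(1-p)}&\text{otherwise.}\end{cases}$$
This function is continuous, with $\Lambda(p)>\gamma$ for $p<1$ and $\Lambda(1)=\gamma$.

### 4.1. The Lower Bound

**Theorem 2.** *For every $\eta>0$ there are $c>0$ and $s_0$, depending only on $\eta$, $\varepsilon$ and the law of $\tilde\xi_1$, with the following property. If $s_0\le s\le n$ and $\mathcal F$ is a valid set of size at most $e^{cs}$, then all but a fraction $e^{-cs}$ of the coalitions of size $s$ satisfy*
$$L(S)\ \ge\ \big(\Lambda(s/n)-\eta\big)\sqrt s .$$

**Remark 1.** Suppose that the true costs are $\mu+\sigma\tilde\xi+\tilde\zeta$ with $\mathbb E[\tilde\zeta\mid\tilde\xi]=0$. By Jensen's inequality, a set (1) that contains their law also contains $\mathbb P_0$. The lower bounds of Theorems 1 and 2 therefore also hold in factor models, with $\sigma$ the idiosyncratic standard deviation.

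### 4.2. An Optimal Ambiguity Set

Let $g_S(x)=\big(e_S^\top(x-\mu)-\sigma z_\varepsilon\sqrt{|S|}\big)^+$ be the stop-loss function of coalition $S$, and let
$$\mathcal F^\star=\big\{\mathbb P\ \big|\ \mathbb E_{\mathbb P}[\tilde x]=\mu,\ \ \mathbb E_{\mathbb P}[(\tilde x-\mu)(\tilde x-\mu)^\top]\preceq\sigma^2I,\ \ \mathbb E_{\mathbb P}[g_N(\tilde x)]\le\mathbb E_{\mathbb P_0}[g_N(\tilde x)]\big\}.$$

**Theorem 3.** *For every $\eta>0$ and all sufficiently large $n$, the set $\mathcal F^\star$ is valid, has size $n+1$, and has the following properties.*

*(i) Every coalition satisfies $L(S)\le\big(\Lambda(|S|/n)+\eta\big)\sqrt{|S|}$.*

*(ii) The allocation $a_i=\mu_i+\sigma L(N)/n$ belongs to the core.*

Thus, for almost all coalitions of a size proportional to $n$, a set of size $n+1$ is asymptotically as good as every set of size $e^{o(n)}$. Both the size restriction and the exceptional coalitions in Theorem 2 are necessary.

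**Proposition 3.** *For every $\eta>0$ and all sufficiently large $s\le n$, every valid set satisfies $L(S)\ge(\gamma-\eta)\sqrt s$ whenever $|S|=s$. For any non-empty family $\mathcal S$ of coalitions of size $s$, some valid $(|\mathcal S|,1)$-set satisfies $L(S)\le(\gamma+\eta)\sqrt s$ for all $S\in\mathcal S$.*

**Example 1.** Let $\varepsilon=0.01$, $s=\lfloor n/2\rfloor$ and $n\to\infty$. The best value of $L(S)/\sqrt s$ for a typical coalition of size $s$ behaves as follows.

| Information | Best $L(S)/\sqrt s$ |
|---|---|
| $n^k$ scalar convex moments, $k\ge2$ fixed | $\Theta(\sqrt{n/\log n})$ |
| Covariance matrix only | $9.95$ |
| $\mathcal F^\star$, or the best valid set of subexponential size | $8.66$ |
| The best valid set of unrestricted size | $2.67$ |
| The true distribution | $2.33$ |

**Remark 2.** Theorem 2 concerns convexity in the semidefinite order, and it does not extend to arbitrary cones. Suppose that $\mathbb E[\tilde\xi_1^4]<\infty$, and bound $\mathbb E_{\mathbb P}[(w^\top(\tilde x-\mu))^4]$ by its true value for every $w$. These infinitely many constraints are specified by $O(n^4)$ numbers. By Markov's inequality they give $L(S)\le((3/\varepsilon)^{1/4}+o(1))\sqrt s$, a constant of $4.16$ in Example 1. Hence no valid set (1) of subexponential size can match them. Descriptions that use auxiliary random variables and cannot be put in the form (1) are also outside our results.

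## 5. Matrix Convex Functions along Coalitions

Theorem 2 holds because a matrix convex function cannot be far from quadratic in many directions at once. Call $G$ *normalized* if it is matrix convex on a closed convex set containing the support of $\tilde\xi$, with $G(0)=0$ and $\mathbb E[G(\tilde\xi)]\preceq I$. For $|S|=s$ and $p=s/n$, let
$$u_S=(e_S-p\,e_N)/\sqrt s,\qquad\text{so that}\qquad e_N^\top u_S=0,\quad |u_S|^2=1-p .$$

**Theorem 4.** *For all $R,\eta>0$ there are $c>0$ and $s_0$, depending only on $R$, $\eta$ and $\beta$, with the following property. Let $s_0\le s\le n$, let $G$ be normalized of order $D\le e^{cs}$, and let $|x_0|\le R$ and $\|x_0\|_\infty\le R/\sqrt s$. Then, for all but a fraction $e^{-cs}$ of the coalitions $S$ of size $s$, there is a matrix polynomial $Q_S$ of degree at most two with*
$$\|G(x_0+t\,u_S)-Q_S(t)\|\le\eta\qquad\forall t\in[-R,R].$$

The approximation is in operator norm. It thus controls all scalar constraints $v^\top Gv$ at once, including those where $v$ is chosen after $S$. The example $G(x)=xx^\top$ shows that the degree cannot be lowered.

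## 6. Conclusion

For independent and identically distributed centered costs, we have quantified how much of the gain from pooling a convex moment ambiguity set can pass on to typical large coalitions. Polynomially many scalar moments leave their charges nearly linear in their size. Semidefinite moments restore the square-root law, but below exponential size the covariance matrix and one stop-loss constraint are already asymptotically optimal. Our constants $c$ and $s_0$ in Theorem 2 come from a compactness argument and are not explicit. Explicit constants, and bounds for descriptions with auxiliary variables, remain open.

## 7. Proofs

We replace $x$ by $(x-\mu)/\sigma$, subtract $G_j(\mu)$ from $G_j$, and conjugate by $(B_j-G_j(\mu))^{-1/2}$. We may thus assume that $\mu=0$, $\sigma=1$, $B_j=I$ and every $G_j$ is normalized. Then $L(S)=C(S)$.

Since $\mathbb E[\tilde\xi_1^+]=\mathbb E[\tilde\xi_1^-]=\beta$, the variable $\tilde\xi_1$ takes values above $\beta$ and below $-\beta$. Hence $[-\beta,\beta]^n$ lies in the interior of the domain of any normalized function.

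Call a normalized scalar function *admissible* if it is nonnegative. If $G$ is normalized and $|v|=1$, subtracting a subgradient at the origin shows that
$$v^\top G(\cdot)v=\text{an admissible function}+\text{a linear function}.\tag{3}$$

### 7.1. Proofs for Sections 2 and 3

*Proof of Proposition 1.* Let $\mathbb P\in\mathcal F$. The CVaR of $e_S^\top\tilde x$ equals $\mathbb E[\tilde\theta\,e_S^\top\tilde x]/\varepsilon$ for some $\tilde\theta\in[0,1]$ with mean $\varepsilon$. Put $x=\mathbb E[\tilde\theta\tilde x]/\varepsilon$ and $y=\mathbb E[(1-\tilde\theta)\tilde x]/(1-\varepsilon)$. Jensen's inequality gives $x\in\mathcal K$. Hence VaR $\le$ CVaR $\le\sup_{\mathcal K}e_S^\top x$.

Conversely, the point mass at $0$ shows that $C(S)\ge0$. Let $x\in\mathcal K$ with $e_S^\top x>0$, let $y=-\varepsilon x/(1-\varepsilon)$, and let $\rho\in(0,1)$. The mean-zero law on $\{\rho x,y\}$ is dominated in convex order by the mean-zero law on $\{x,y\}$, so it lies in $\mathcal F$. It gives $\rho x$ a mass larger than $\varepsilon$. Thus $C(S)\ge\rho\,e_S^\top x$, and we let $\rho\to1$.

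Finally, a maximizer $x^\star$ for $N$ satisfies $e_S^\top x^\star\le C(S)$ for all $S$, with equality at $N$. □

**Lemma 1.** *Let $g$ be admissible.*

*(i) If $\tilde z$ has independent mean-zero coordinates in $[-\beta,\beta]$, then $\mathbb E[g(\tilde z)]\le1$.*

*(ii) If $\|y\|_\infty\le\beta/2$, then $g(y)\le144\,e^{|y|^2/\beta^2}$. If $|y|\le\beta/400$, then $g(y)\le1$.*

*(iii) If $\tilde z$ has independent coordinates in $[-\beta/4,\beta/4]$ and mean $y$, then $\mathbb E[g(\tilde z)]\le73\,e^{4|y|^2/\beta^2}$.*

*Proof.* *(i)* Let $f$ be a univariate convex function. After subtracting a tangent, we have $f\ge0=f(0)$, and then
$$\mathbb E[f(\tilde\xi_i)]=\mathbb E[f(\tilde\xi_i^+)]+\mathbb E[f(-\tilde\xi_i^-)]\ge f(\beta)+f(-\beta)\ge\mathbb E[f(\tilde z_i)].$$
Replace the coordinates of $\tilde z$ by those of $\tilde\xi$ one at a time.

*(ii)* Let $w$ be a subgradient of $g$ at $y$, and let $E=\{z\mid w^\top(z-y)\ge0\}$. Let $\mathbb Q_y$ be the product law on $\{\pm\beta\}^n$ with mean $y$. Since $g\ge g(y)$ on $E$, part *(i)* gives $g(y)\,\mathbb Q_0[E]\le1$.

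Under $\mathbb Q_y$, the variable $W=w^\top(\tilde z-y)$ is a sum of independent centered two-point variables with atom probabilities in $[1/4,3/4]$. Each has kurtosis at most $7/3$, so $\mathbb E[W^4]\le3\,\mathbb E[W^2]^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$\mathbb E[W^2]/3\le\mathbb E[|W|]^2=4\,\mathbb E[W^+]^2\le4\,\mathbb E[W^2]\,\mathbb Q_y[E].$$
Hence $\mathbb Q_y[E]\ge1/12$, which also holds if $W=0$.

The density $d\mathbb Q_y/d\mathbb Q_0$ has second moment $\prod_i(1+y_i^2/\beta^2)\le e^{|y|^2/\beta^2}$. Cauchy–Schwarz now gives $\mathbb Q_0[E]\ge e^{-|y|^2/\beta^2}/144$, which proves the first claim. If $|y|\le\beta/400$, then $g(y)\le g(200y)/200\le144e^{1/4}/200<1$.

*(iii)* Apply *(i)* and *(ii)* to $g(\tilde z)\le\frac12g(2y)+\frac12g(2(\tilde z-y))$. □

*Proof of Theorem 1.* Let $x=\beta e_S/(400\sqrt{|S|})$. By (3) and Lemma 1*(ii)*, the uniform law on $\{\pm x\}$ lies in $\mathcal F$. Since $\varepsilon<1/2$, the first claim follows.

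For the second claim, fix $s$ disjoint ordered pairs $(i_l,i_l')$ of agents. For $z\in[-\beta,\beta]^s$, put
$$Uz=\sum_l z_l\big(e_{\{i_l\}}-e_{\{i'_l\}}\big),\qquad F_j(z)=\tfrac12G_j(Uz)+\tfrac12G_j(-Uz).$$
Let $\|\cdot\|_j$ be the norm with unit ball $\{z\in[-\beta,\beta]^s\mid F_j(z)\preceq I\}$. Lemma 1*(ii)* gives $\|z\|_j\le600|z|/\beta$.

If $\tilde z$ has independent mean-zero coordinates in $[-\beta/2,\beta/2]$, then $U\tilde z$ is the average of two vectors covered by Lemma 1*(i)*. Hence
$$\mathbb E[F_j(\tilde z)]\preceq I.\tag{4}$$

We next bound $\mathbb E\|\tilde\omega\|_j$ for a uniform sign vector $\tilde\omega\in\{\pm1\}^s$. Let $\tilde z^0=0,\tilde z^1,\dots$ have as coordinates independent simple random walks with step $h=\beta/(4\lceil\sqrt d\rceil)$, absorbed at $\pm\beta/2$. By (4), $\mathbb E[\operatorname{tr}F_j(\tilde z^d)]\le d$. So some $k<d$ satisfies
$$\mathbb E[\operatorname{tr}F_j(\tilde z^{k+1})]-\mathbb E[\operatorname{tr}F_j(\tilde z^k)]\le1.$$
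Write $\tilde z^{k+1}=\tilde z^k+\tilde y$ with $\tilde y_l=h\tilde b_l\tilde\omega_l$, where $\tilde b_l$ indicates that walk $l$ is not absorbed at time $k$. Chebyshev's inequality gives $\mathbb P[\tilde b_l=0]\le4kh^2/\beta^2\le1/4$. The matrix
$$\Delta=\mathbb E\big[\tfrac12F_j(\tilde z^k+\tilde y)+\tfrac12F_j(\tilde z^k-\tilde y)-F_j(\tilde z^k)\ \big|\ \tilde b,\tilde\omega\big]$$
is positive semidefinite, and $\mathbb E[\operatorname{tr}\Delta]\le1$.

Given $(\tilde b,\tilde\omega)$, the coordinates of $\tilde z^k$ are independent and symmetric. Jensen's inequality and (4) therefore yield $F_j(\tilde y)\preceq I+\Delta$, whence $\|\tilde y\|_j\le1+\operatorname{tr}\Delta$. Averaging over $\tilde b$ inside the norm, we obtain $\frac34h\,\mathbb E\|\tilde\omega\|_j\le2$. Thus $\mathbb E\|\tilde\omega\|_j\le22\sqrt d/\beta$.

A convex $1$-Lipschitz function of independent signs exceeds its mean by more than $t$ with probability at most $e^{-t^2/8}$ (Boucheron et al. 2013, Theorem 6.10). Take $t=\sqrt{8\ln2m}$ and apply a union bound. With
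$$\rho=\frac{\beta}{1700\sqrt{d+\ln2m}},$$
the set $\Omega=\{\omega\mid\max_j\|\rho\omega\|_j\le1\}$ then contains at least half of the sign vectors. For $\omega\in\Omega$, the uniform law on $\{\pm\rho U\omega\}$ lies in $\mathcal F$.

Applying both tails of the bounded differences inequality to the Hamming distance from $\Omega$ gives
$$\mathbb P[\Omega]\cdot\mathbb P[\operatorname{dist}(\tilde\omega,\Omega)\ge t]\le e^{-t^2/s}.$$
So all but a fraction $2e^{-s/16}$ of the sign vectors $\omega'$ are within distance $s/4$ of some $\omega\in\Omega$. Let $S$ contain $i_l$ if $\omega'_l=1$, and $i'_l$ otherwise. Then
$$C(S)\ge\rho\,e_S^\top U\omega=\rho\,\omega^\top\omega'\ge\rho s/2 .$$
When the pairs and $\omega'$ are uniformly random, $S$ is uniform among coalitions of size $s$. Averaging over the pairs completes the proof. □

*Proof of Proposition 2.* Split $N$ into $\lceil n/k\rceil$ groups of at most $k$ agents. If $k\le d$, bound the covariance matrix of each group by the identity. Otherwise, impose $\mathbb E[(e_T^\top\tilde x)^2]\le|T|$ for every non-empty subset $T$ of a group, which takes at most $n(2^k-1)\le m$ constraints.

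In both cases the standard deviation of $e_S^\top\tilde x$ is at most the sum of $\sqrt{|S\cap T|}$ over the groups $T$. This sum is at most $\sqrt{|S|\lceil n/k\rceil}$, and Cantelli's inequality applies. □

### 7.2. Proofs for Section 4

By the central limit theorem and uniform integrability, as $s=|S|\to\infty$,
$$\frac{\mathbb P_0\text{-CVaR}_{1-\varepsilon}[e_S^\top\tilde x]}{\sqrt s}\to\gamma,\qquad\gamma_s:=z_\varepsilon+\frac{\mathbb E_{\mathbb P_0}[g_S(\tilde x)]}{\varepsilon\sqrt s}\to\gamma.\tag{5}$$
In particular, $\mathbb E_{\mathbb P_0}[g_S(\tilde x)]>0=g_S(0)$ for large $s$.

*Proof of Theorem 2.* We use Theorem 4, which is proved independently in Section 7.3. Assume $\eta<1$, and choose $\delta\in(0,1)$ such that $\Lambda(p)\le\gamma+\eta/2$ for $p\ge1-\delta$. For $s/n\ge1-\delta$, the theorem follows from Proposition 1 and (5). From now on, $p=s/n\le1-\delta$.

Merge the $G_j$ into one block-diagonal normalized function $G$. Define the isometry $P_S:\mathbb R^2\to\mathbb R^n$ by
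$$P_S(\alpha,t)=\alpha\,\frac{e_N}{\sqrt n}+t\,\frac{u_S}{\sqrt{1-p}}.$$
It satisfies
$$e_S^\top P_S(\alpha,t)=\sqrt s\,\big(\sqrt p\,\alpha+\sqrt{1-p}\,t\big),\qquad\|P_S\zeta\|_\infty\le\frac{2|\zeta|}{\sqrt{\delta s}}.\tag{6}$$
Let $\zeta(p)$ be the maximizer in (2). It is continuous in $p$, and its first coordinate is $\min\{\kappa\sqrt p,\gamma\}$. Let $\rho=1-\eta/\kappa$. Let $\tilde\chi$ equal $1$ with probability $\varepsilon$ and $-\varepsilon/(1-\varepsilon)$ otherwise, so that $\mathbb E[\tilde\chi]=0$ and $\mathbb E[\tilde\chi^2]=\kappa^{-2}$.

Call $S$ *$k$-flat* if, for each $\alpha\in\{i/k\mid i\in\mathbb Z,\ |i|\le k^2\}$, the function $t\mapsto G(P_S(\alpha,t))$ is within $1/k$ of a matrix polynomial of degree at most two on $[-k,k]$.

*Claim.* There is a $k$, depending only on $\eta$, $\varepsilon$ and the law of $\tilde\xi_1$, such that every $k$-flat $S$ with $k\le s\le(1-\delta)n$ satisfies
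$$\mathbb E\big[G(\rho\tilde\chi P_S\zeta(p))\big]\preceq I.$$

*Passing to a limit.* Suppose that there is a counterexample for each large $k$, with ratio $p_k$ and a violating unit vector $v_k$. Let $g_k$ be the admissible part of $v_k^\top Gv_k$ in (3), composed with $P_S$. Then
$$\mathbb E[g_k(\rho\tilde\chi\zeta(p_k))]>1.\tag{7}$$
By (6) and Lemma 1*(ii)*, on each bounded subset of $\mathbb R^2$ the convex functions $g_k$ are eventually defined and uniformly bounded. Along a subsequence, $p_k\to p$ and $g_k\to g$ locally uniformly, where $g\ge0$ is convex on $\mathbb R^2$ and $g(0)=0$. By flatness, all third differences of $g(\alpha,\cdot)$ vanish. Hence
$$g(\alpha,t)=a_2(\alpha)t^2+a_1(\alpha)t+a_0(\alpha)$$
with continuous coefficients and $a_2\ge0$.

By exchangeability, $P_SP_S^\top\tilde\xi$ is the conditional expectation of $\tilde\xi$ given $e_S^\top\tilde\xi$ and $e_N^\top\tilde\xi$. Thus $\mathbb E[g_k(P_S^\top\tilde\xi)]\le1$. By (6) and the Lindeberg theorem, $P_S^\top\tilde\xi$ converges in law to a standard normal vector $Z$ in $\mathbb R^2$. Skorokhod's representation and Fatou's lemma give $\mathbb E[g(Z)]\le1$.

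*The form of the limit.* Given $\alpha,\alpha'$ and $\lambda\in(0,1)$, write $\alpha=(1-\lambda)\alpha'+\lambda\alpha''$. Then
$$g(\alpha,t)\le(1-\lambda)\,g\big(\alpha',t/(1-\lambda)\big)+\lambda\,g(\alpha'',0).$$
Divide by $t^2$, let $t\to\infty$, and then let $\lambda\to0$. This gives $a_2(\alpha)\le a_2(\alpha')$, so $a_2$ is constant.

The second differences of $g$ in $\alpha$ are now affine in $t$ and nonnegative for all $t$. So $a_1(\alpha)=b_0+b_1\alpha$ is affine. If $a_2=0$, nonnegativity of the second differences along $(1,h)$, for all real $h$, forces $b_1=0$. If $a_2>0$, we complete the square. In both cases,
$$g(\alpha,t)=\ell(\alpha,t)^2+\psi(\alpha)+b_0t$$
with $\ell$ linear. The function $\psi$ is convex, being the restriction of $g-b_0t$ to a line on which $\ell$ vanishes.

*The contradiction.* Since $|\zeta(p)|\le\kappa$, we have $\mathbb E[\ell(\tilde\chi\zeta(p))^2]\le\mathbb E[\ell(Z)^2]$. The variable $\gamma\tilde\chi$ has the law of the conditional expectation of $Z_1$ given the indicator of $\{Z_1>z_\varepsilon\}$. Hence $\mathbb E[\psi(\alpha\tilde\chi)]\le\mathbb E[\psi(Z_1)]$ for $0\le\alpha\le\gamma$. Therefore
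$$\mathbb E[g(\rho\tilde\chi\zeta(p))]\le\rho\,\mathbb E[g(\tilde\chi\zeta(p))]\le\rho\,\mathbb E[g(Z)]\le\rho<1.$$
This contradicts (7) and proves the claim.

Now apply Theorem 4 with $R=k/\sqrt\delta$ and accuracy $1/k$ to each of the $2k^2+1$ points $x_0=\alpha e_N/\sqrt n$. After halving $c$ and increasing $s_0$, all but a fraction $e^{-cs}$ of the coalitions of size $s$ are $k$-flat. For these, the claim gives $\rho P_S\zeta(p)\in\mathcal K$; the support condition holds for large $s$ by (6). Proposition 1 yields
$$C(S)\ge\rho\Lambda(p)\sqrt s\ge(\Lambda(p)-\eta)\sqrt s.\qquad\square$$

*Proof of Theorem 3.* The set contains $\mathbb P_0$, and its moment constraints hold strictly at the mean for large $n$ by (5).

Let $x\in\mathcal K$. The covariance constraint reads $xx^\top/\kappa^2\preceq I$, so $|x|\le\kappa$. The stop-loss constraint gives $\alpha:=e_N^\top x/\sqrt n\le\gamma_n$. With $t=\sqrt{|x|^2-\alpha^2}$ and $p=|S|/n>0$, we obtain
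$$e_S^\top x/\sqrt{|S|}\le\sqrt p\,\alpha+\sqrt{1-p}\,t\le\max\{1,\gamma_n/\gamma\}\,\Lambda(p).$$
Part *(i)* follows from (5) and Proposition 1.

The set $\mathcal K$ is compact, convex and invariant under permutations. It thus contains a maximizer of $e_N^\top x$ with equal coordinates, which proves *(ii)*. □

*Proof of Proposition 3.* The lower bound follows from Proposition 1 and (5). For the upper bound, impose $\mathbb E_{\mathbb P}[g_S(\tilde x)]\le\mathbb E_{\mathbb P_0}[g_S(\tilde x)]$ for all $S\in\mathcal S$. Every $x\in\mathcal K$ then satisfies $e_S^\top x\le\gamma_s\sqrt s$ for these $S$. □

### 7.3. Proofs for Section 5

A *positive array* on a finite set $J$ is a family $h_{ij}=h_{ji}\in\mathbb S^D$ such that
$$h(w):=\sum_{i,j\in J}w_iw_jh_{ij}\succeq0\qquad\forall w\in\mathbb R^J.$$
It has *mass at most $M$* if $\sum_ih_{ii}\preceq MI$. In that case $h(w)\preceq M|w|^2I$, because each scalar matrix $(v^\top h_{ij}v)_{ij}$ is positive semidefinite. Restriction to a subset of $J$ preserves these properties.

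The first lemma extracts positive arrays from convexity, using Stein's integration by parts.

**Lemma 2.** *Let $\tilde V$ be uniform on $[-a,a]^J$, and let $\Gamma$ be matrix convex on a neighborhood of $[-2a,2a]^J$. There is a positive array with $h_{ij}=\mathbb E[\tilde V_i\tilde V_j\Gamma(\tilde V)]$ for $i\ne j$ and*
$$\sum_ih_{ii}\preceq\frac{a^2}2\big(\mathbb E[\Gamma(2\tilde V)]-\Gamma(0)\big).$$

*Proof.* Suppose first that $\Gamma$ is smooth. With $\tau_i=(a^2-\tilde V_i^2)/2$, integration by parts gives $\mathbb E[\tilde V_if(\tilde V)]=\mathbb E[\tau_i\partial_if(\tilde V)]$ for smooth $f$. Put $h_{ij}=\mathbb E[\tau_i\tau_j\partial_i\partial_j\Gamma(\tilde V)]$. This array is positive by convexity, and it has the required off-diagonal entries. Moreover,
$$\sum_ih_{ii}\preceq\frac{a^2}2\sum_i\mathbb E[\tau_i\partial_i^2\Gamma(\tilde V)]=\frac{a^2}2\sum_i\mathbb E[\tilde V_i\partial_i\Gamma(\tilde V)]\preceq\frac{a^2}2\,\mathbb E[\Gamma(2\tilde V)-\Gamma(\tilde V)],$$
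and $\mathbb E[\Gamma(\tilde V)]\succeq\Gamma(0)$.

In general, mollify $\Gamma$. The mollifications converge uniformly on $[-2a,2a]^J$ and their arrays are bounded, so a subsequence converges to the required array. □

The second lemma is the heart of the argument. A bounded trilinear map in $r$ variables can have norm of order $r^{3/2}$ at every sign vector. Positivity of its slices reduces this to $r\sqrt{\log D}$ at typical sign vectors.

**Lemma 3.** *Let $J_1,J_2,J_3$ be disjoint sets with $r$ elements in total, and let $T:\mathbb R^{J_1}\times\mathbb R^{J_2}\times\mathbb R^{J_3}\to\mathbb S^D$ be trilinear. Suppose that, whenever any one argument is fixed at a unit vector, the resulting bilinear map has coefficients $h^+_{ij}-h^-_{ij}$, where $h^\pm$ are positive arrays of mass at most $M$ on the union of the other two sets. Then, for independent uniform sign vectors and every integer $q\ge1$,*
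$$\mathbb E\big[\|T(\tilde\omega_1,\tilde\omega_2,\tilde\omega_3)\|^{2q}\big]\le D\,\big(16Mr\sqrt{3q}\big)^{2q}.$$

*Proof.* We work in the Hilbert space of $\mathbb C^D$-valued functions of the $r$ signs, under the uniform measure. Let $A_i$ be the operator that deletes the factor $\omega_i$ from a square-free monomial containing it, and annihilates the other monomials. Put
$$X_i=A_i+A_i^*,\qquad Y_i=\mathrm i\,(A_i^*-A_i).$$
Then $X_i$ is multiplication by $\omega_i$. Both $X_i$ and $Y_i$ are self-adjoint with square $I$, and $A_i=(X_i+\mathrm iY_i)/2$. Operators with different indices commute, and all of them commute with constant matrices.

*A bilinear estimate.* Let $h$ be a positive array of mass at most $1$ on $J_1\cup J_2$, and let $\Psi=\sum_{i\in J_1,j\in J_2}h_{ij}A_iA_j$. We show that every $f$ of degree at most $k$ in the variables of $J_1\cup J_2$ satisfies
$$\|\Psi f\|\le\sqrt{rk}\,\|f\|,\qquad\|\Psi^*f\|\le\sqrt{r(k+2)}\,\|f\|.\tag{8}$$

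Let $w_1,w_2$ be auxiliary independent uniform sign vectors supported on $J_1,J_2$, and write $A(w)=\sum_iw_iA_i$. For $i\ne j$ we have $X_iX_j+Y_iY_j=2(A_i^*A_j+A_j^*A_i)$. With all sums over $J_1$, it follows that
$$\mathbb E\big[A(w_1)^*h(w_1)A(w_1)\big]=\Big(\sum_ih_{ii}\Big)\Big(\sum_iA_i^*A_i\Big)+\frac12\sum_{i\ne j}h_{ij}(X_iX_j+Y_iY_j)\preceq2rI.\tag{9}$$
For the inequality, note that the first term is at most $rI$. Diagonalizing the $X_i$ simultaneously and using $h(w)\preceq|w|^2I$ gives $\sum_{i\ne j}h_{ij}X_iX_j\preceq rI$. The same holds for the $Y_i$. The analog of (9) holds on $J_2$.

Let $f_w=A(w_1)A(w_2)f$. Since $h(w_1+w_2)\preceq2h(w_1)+2h(w_2)$, inequality (9) gives
$$\mathbb E\langle f_w,h(w_1+w_2)f_w\rangle\le4r\,\mathbb E\big[\|A(w_2)f\|^2+\|A(w_1)f\|^2\big]=4r\sum_{i\in J_1\cup J_2}\|A_if\|^2\le4rk\|f\|^2 .$$
Also $\mathbb E[h(w_1+w_2)f_w]=2\Psi f$ and $\mathbb E[h(w_1+w_2)]\preceq I$. For any $f'$, the Cauchy–Schwarz inequality for the positive form $h(w_1+w_2)$ yields
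$$4|\langle f',\Psi f\rangle|^2\le\|f'\|^2\cdot4rk\|f\|^2.$$
This proves the first bound in (8). The second follows from $\|\Psi^*f\|^2=\langle f,\Psi\Psi^*f\rangle$, because $\Psi^*f$ has degree at most $k+2$ in $J_1\cup J_2$.

*The trilinear estimate.* Multiplication by $T(\omega_1,\omega_2,\omega_3)$ is the operator $\mathcal T=\sum T_{ijl}X_iX_jX_l$. Expanding $X=A+A^*$ in each of the three positions gives eight terms. In each term, two positions carry the same kind of operator, either both $A$ or both $A^*$.

Write the operator in the remaining position as $(X\pm\mathrm iY)/2$. For the $X$ part, diagonalize the $X_l$ of that position simultaneously, and do likewise for the $Y$ part. This does not affect the other variables, and it replaces that argument of $T$ by a sign vector of length at most $\sqrt r$.

By the hypothesis and (8), each of the eight terms thus has norm at most $2M\sqrt r\cdot\sqrt{r(k+2)}$ on functions of degree at most $k$. Hence $\|\mathcal Tf\|\le16Mr\sqrt{k+2}\,\|f\|$ for such functions.

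Each application of $\mathcal T$ raises the degree by at most three. Viewing the coordinate vectors $v_1,\dots,v_D$ of $\mathbb C^D$ as constant functions, we conclude that
$$\mathbb E\big[\|T\|^{2q}\big]\le\mathbb E\big[\operatorname{tr}T^{2q}\big]=\sum_{b=1}^D\|\mathcal T^qv_b\|^2\le D\big(16Mr\sqrt{3q}\big)^{2q}.\qquad\square$$

*Proof of Theorem 4.* We approximate $G$ by a multilinear polynomial, and we show that the third derivative of this polynomial along $u_S$ is usually small.

*Step 1: smoothing.* Choose $\lambda\in(0,1/6]$ with $\lambda(1+144e^{16R^2/\beta^2})\le\eta/2$, and put $a=\lambda\beta/2\le\beta/12$. Take $s_0$ so large that $4R/\sqrt{s_0}\le a/3$. For $\tilde V$ uniform on $[-a,a]^n$, define the multilinear matrix polynomial
$$H(y)=\mathbb E\Big[G(x_0+\tilde V)\prod_{i\in N}\big(1+3y_i\tilde V_i/a^2\big)\Big].$$
If $\|y\|_\infty\le a/3$, the product is a probability density. Then $H(y)=\mathbb E[G(x_0+\tilde V^y)]$, where $\tilde V^y$ has independent coordinates in $[-a,a]$ and mean $y$.

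Let $y=tu_S$ with $|t|\le R$, and put $x=x_0+y$ and $\tilde z=\tilde V^y-y$. For admissible $g$, convexity and Lemma 1*(i)*–*(ii)* give
$$g(x)\le\mathbb E[g(x+\tilde z)]\le(1-2\lambda)g(x)+\lambda g(2x)+\lambda\,\mathbb E[g(\tilde z/\lambda)]\le g(x)+\eta/2.$$
By (3), therefore,
$$\|H(tu_S)-G(x_0+tu_S)\|\le\eta/2\qquad\forall t\in[-R,R].\tag{10}$$

*Step 2: decoupling.* Assign the agents independently and uniformly to four blocks $N_1,\dots,N_4$. Let $u^b$ be the restriction of a vector $u$ to $N_b$. By multilinearity,
$$\mathbb E\Big[H\Big(\sum_bt_bu^b\Big)\Big]=H\Big(\frac{t_1+t_2+t_3+t_4}4\,u\Big).$$
Differentiating in $t_1,t_2,t_3$ at $(0,0,0,4t)$ gives
$$\frac{d^3}{dt^3}H(tu)=64\,\mathbb E\big[\nabla^3H(4tu^4)[u^1,u^2,u^3]\big].\tag{11}$$

*Step 3: positivity of slices.* Fix the blocks and a vector $y$ supported on $N_4$, with $|y|\le4R$ and $\|y\|_\infty\le a/3$. For $w_b$ supported on $N_b$, let
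$$T(w_1,w_2,w_3)=\nabla^3H(y)[w_1,w_2,w_3]=\frac{27}{a^6}\,\mathbb E\Big[G(x_0+\tilde V^y)\prod_{b=1}^3w_b^\top\tilde V^y\Big].$$
We verify the hypothesis of Lemma 3 with $M$ depending only on $R$, $a$ and $\beta$. By symmetry, it suffices to fix a unit vector $w_3$.

Split $\tilde V^y=\tilde V'+\tilde V''$ into its parts on $N_1\cup N_2$ and on $N_3\cup N_4$. The coordinates outside $N_4$ are uniform. The functions
$$\Gamma^\pm(z)=\frac{27}{a^6}\,\mathbb E\big[G(x_0+z+\tilde V'')\,(w_3^\top\tilde V'')^\pm\big]$$
are matrix convex. Lemma 2 provides positive arrays $h^\pm$ whose difference gives the coefficients of $T(\cdot,\cdot,w_3)$.

Let $|v|=1$, and let $g$ be the admissible part of $v^\top Gv$. The linear part cancels in the bound of Lemma 2. Using $g\ge0$ and $|t|\le\cosh t$, we get
$$v^\top\Big(\sum_ih^\pm_{ii}\Big)v\le\frac{27}{2a^3}\,\mathbb E\big[g(x_0+2\tilde V'+\tilde V'')\cosh(w_3^\top\tilde V''/a)\big].$$
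Each weight $\exp(\pm w_3^\top\tilde V''/a)$ has expectation at most $e^{1/2}<2$. Reweighting by it preserves independence. It moves the mean of coordinate $i\in N_3$ by at most $a|w_{3,i}|$, because the derivative of a tilted mean is a variance.

Under either reweighted law, $x_0+2\tilde V'+\tilde V''$ thus has independent coordinates bounded by $3a\le\beta/4$, and its mean has length at most $5R+a$. By Lemma 1*(iii)*, we may take
$$M=27\cdot73\,a^{-3}e^{4(5R+a)^2/\beta^2}.$$

*Step 4: a random coalition.* Let $\tilde S$ contain each agent independently with probability $p=s/n$. Put $\tilde u=(e_{\tilde S}-pe_N)/\sqrt s$ and
$$W=\mathbb I[|\tilde S|=s]\int_{-R}^R\Big\|\frac{d^3}{dt^3}H(t\tilde u)\Big\|\,dt .$$
Let $q\le s/2$ be a positive integer, and write $\|\cdot\|_{2q}$ for the $L^{2q}$ norm.

Fix the blocks, $t$, and a value of $\tilde S\cap N_4$ with $|\tilde u^4|\le1$. This last condition holds whenever $|\tilde S|=s$. Step 3 then applies with $y=4t\tilde u^4$.

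Independent random matrices $Z_i$ and independent signs $\tilde\omega_i$ satisfy the symmetrization inequality $\|\sum_i(Z_i-\mathbb EZ_i)\|_{2q}\le2\|\sum_i\tilde\omega_iZ_i\|_{2q}$. Apply it to each of the three arguments of $T$. Then, given $\tilde S$, apply Lemma 3 with $J_b=\tilde S\cap N_b$. With $\tilde r=|\tilde S\setminus N_4|$, this yields
$$\|T(\tilde u^1,\tilde u^2,\tilde u^3)\|_{2q}\le8s^{-3/2}\cdot16M\sqrt{3q}\,D^{1/(2q)}\,\|\tilde r\|_{2q}.$$
The variable $\tilde r$ is binomial with mean at most $s$, so $\mathbb E[\tilde r^k]\le s\,\mathbb E[(1+\tilde r)^{k-1}]$. By induction, $\|\tilde r\|_{2q}\le s+2q\le2s$. Minkowski's inequality and (11) now give
$$\|W\|_{2q}\le M'D^{1/(2q)}\sqrt{q/s},$$
where $M'$ depends only on $R$, $\eta$ and $\beta$.

Choose $c\in(0,1/4]$ with $R^2e^{3/2}M'\sqrt{2c}\le\eta$. Take $s_0\ge1/c$ and $q=\lceil cs\rceil\le2cs$. Then $D^{1/(2q)}\le\sqrt e$, and Markov's inequality gives
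$$\mathbb P[R^2W>\eta]\le e^{-2q}\le e^{-2cs}.$$

The value $s$ is a mode of $|\tilde S|$, and $\mathbb P[|\tilde S|<2s]\ge1/2$. Hence $\mathbb P[|\tilde S|=s]\ge1/(4s)$. Given this event, $\tilde S$ is uniform among coalitions of size $s$. For large $s_0$, the fraction of them with $R^2W>\eta$ is therefore at most $4se^{-2cs}\le e^{-cs}$.

For every other $S$, the function $H(tu_S)$ differs on $[-R,R]$ from its second-order Taylor polynomial at $0$ by at most $R^2W/2\le\eta/2$. Together with (10), this proves the theorem. □
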